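# Pareto Z-eigenvalue inclusion probabilities and strict copositivity of Gaussian tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an order $m\ge2$ and let the dimension $n$ tend to infinity. For each real $\tau$, we prove that all Pareto Z-eigenvalues of a standard Gaussian symmetric tensor exceed $\tau n^{1/4}\sqrt{\log n}$ with probability
$$\exp\big(-(I_m(\tau)+o(1))\,n^{(m+1)/2}\log n\big).$$
The positive constant $I_m(\tau)$ is the value of an explicit convex program. The case $\tau=0$ gives the sharp logarithmic asymptotics of the proportion of tensors that are strictly copositive. We also describe a Gaussian tensor conditioned to be strictly copositive. With overwhelming probability, it is certified neither by diagonal dominance nor by any fixed level of Parrilo's sum-of-squares hierarchy.

**MSC:** 15A18; 15A69; 60F10; 90C22; 90C33

**Keywords:** Pareto Z-eigenvalues; Copositive tensors; Gaussian tensors; Large deviations; Sums of squares

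## 1 Introduction

Fix $m\ge2$ and put $N=\{1,\dots,n\}$. Write $\mathbb R^{[m,n]}$ for the space of real tensors of order $m$ and dimension $n$, and $\mathbb S^{[m,n]}$ for its subspace of symmetric tensors. For $\mathcal A=(a_{i_1\cdots i_m})$ and $x\in\mathbb R^n$, set
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1}.$$

**Definition 1** ([1]). A real number $\lambda$ is a *Pareto Z-eigenvalue* of $\mathcal A$ if some unit vector $x$ satisfies
$$0\le x\perp(\mathcal Ax^{m-1}-\lambda x)\ge0 .$$
The set of these numbers is denoted by $\sigma(\mathcal A)$.

A symmetric tensor is strictly copositive, meaning that $\mathcal Ax^m>0$ on $\mathbb R^n_+\setminus\{0\}$, exactly when $\sigma(\mathcal A)\subseteq(0,\infty)$ [1]. Yang, Wang, Wang and Hou [2] enclosed the Pareto Z-spectrum by means of Frobenius norms and signed row sums, and gave a diagonal dominance test for strict copositivity. Further localization sets appear in [3]. These two papers reverse the sign of the slack vector in Definition 1. This amounts to replacing $(\mathcal A,\lambda)$ by $(-\mathcal A,-\lambda)$.

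Such results raise two questions. How many tensors have their Pareto Z-spectrum in a given half-line? And how many of the strictly copositive tensors does a tractable test detect?

To measure this, let $\mathcal G$ be the symmetrization of a tensor with independent standard normal entries. Equivalently, $\mathcal G$ is a standard Gaussian vector in $\mathbb S^{[m,n]}$ with the Frobenius inner product. Symmetrization preserves $\mathcal Ax^m$. Hence the probability that $\mathcal G$ is strictly copositive is the proportion of strictly copositive tensors on the unit sphere of either $\mathbb S^{[m,n]}$ or $\mathbb R^{[m,n]}$.

For ordinary matrix eigenvalues the first question has a classical answer: a Gaussian symmetric matrix is positive definite with probability $\exp(-(\frac14\log3+o(1))n^2)$ [4, 5]. The typical extreme Pareto eigenvalue of a Gaussian matrix was found in [6], and the expected number of real Z-eigenvalues of a Gaussian tensor in [7]. For copositivity, the signs of the entries give the bounds $2^{-\binom{n+m-1}{m}}$ and $2^{-n}$. We know of no published determination of the correct exponent.

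On the second question, Blekherman [8] showed that sums of squares are rare among nonnegative forms of fixed degree at least four. For copositive matrices, Klep, Štrekelj and Zalar [9] found that natural sections of all cones between the completely positive and the copositive cone have comparable volume radii. Volume radius, up to constant factors, therefore does not distinguish Parrilo's inner approximations [10] from the copositive cone.

We prove that, for fixed $m\ge2$ and $\tau\in\mathbb R$,
$$\log\mathbb P\Big(\sigma(\mathcal G)\subseteq\big(\tau n^{1/4}\sqrt{\log n},\,\infty\big)\Big)=-(I_m(\tau)+o(1))\,n^{(m+1)/2}\log n ,$$
where $I_m(\tau)>0$ is given in Definition 3. We also identify the conditioned tensor to leading order. We then show that, for each fixed level of Parrilo's hierarchy, the corresponding exponent is larger by at least a positive power of $n$.

Several earlier ideas enter the proofs. A Gaussian field that is forced to be positive typically achieves this through a deterministic shift. This is the entropic repulsion known for the free field [11]. Our functional $M$ is the ground state formula of the generalized random energy model [12]. The pseudo-moments in Sect. 3 are modelled on those for planted cliques [13, 14], and their analysis uses the graph matrix viewpoint of [15].

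Section 2 computes the inclusion probabilities. Section 3 treats strict copositivity and its certificates.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and
$$k=\sqrt n,\qquad \rho=k^{(m+1)/2}\sqrt{\log n}.$$
Limits are taken as $n\to\infty$. The positive constants $c,C$ may depend on all fixed parameters, but not on $n$.

Let $\Pi$ be the set of partitions of $\{1,\dots,m\}$, and let $|\pi|$ be the number of blocks of $\pi\in\Pi$. The *pattern* of $(i_1,\dots,i_m)$ is the partition into positions carrying equal indices. Let $\mathcal E_\pi\in\mathbb R^{[m,n]}$ have the entry $k^{-|\pi|}$ at each tuple that is constant on every block of $\pi$, and zero elsewhere. Counting tuples gives
$$\|\mathcal E_\pi\|=1,\qquad 0\le\langle\mathcal E_\pi,\mathcal E_{\pi'}\rangle\le 1/k\quad(\pi\ne\pi').\tag{1}$$

## 2 Pareto Z-eigenvalue inclusion probabilities

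We begin with two known results and the definition of the rate.

**Lemma 1** ([1]). *If $\mathcal A$ is symmetric, then $\min\sigma(\mathcal A)=\min\{\mathcal Ax^m:x\ge0,\ \|x\|=1\}$.*

**Lemma 2** (Talagrand [16]). *Let $K\subseteq\mathbb S^{[m,n]}$ be a Borel set with $\mathbb P(\mathcal G\in K)>0$. One can couple $\mathcal G$ with a tensor $\mathcal A$, distributed as $\mathcal G$ conditioned on $K$, so that*
$$\mathbb E\|\mathcal A-\mathcal G\|^2\le-2\log\mathbb P(\mathcal G\in K).$$

**Definition 2.** A *profile* $\varphi$ is a step function on $(0,\infty)$ that takes values $\varphi_1>\dots>\varphi_s>0$ on consecutive intervals of lengths $\alpha_1,\dots,\alpha_s>0$ and vanishes afterwards. Put $u_0=0$ and
$$u_l=\alpha_1+\dots+\alpha_l,\qquad q(u)=\int_0^u\varphi^2,\qquad \Delta_l=q(u_l)^m-q(u_{l-1})^m .$$
Define $P_j(\varphi)=\int\varphi^j$, the vector $v(\varphi)\in\mathbb R^\Pi$ with coordinates $v_\pi(\varphi)=\prod_{B\in\pi}P_{|B|}(\varphi)$, and
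$$M(\varphi)=\max\Big\{\sum_{l=1}^s z_l\sqrt{\Delta_l}\ :\ z_1^2+\dots+z_l^2\le u_l\ \ (1\le l\le s)\Big\}.\tag{2}$$

A nonzero $x\in\mathbb R^n_+$ has a profile. Its values are the distinct positive coordinates of $x$, and its lengths are their multiplicities divided by $k$. We write $P_j(x)$, $v(x)$ and $M(x)$ accordingly. Thus $P_j(x)=k^{-1}\sum_ix_i^j$ and $v_\pi(x)=\mathcal E_\pi x^m$.

**Definition 3.** For $\tau\in\mathbb R$, let
$$\mathcal F(\tau)=\big\{b\in\mathbb R^\Pi:\ \langle b,v(\varphi)\rangle\ge M(\varphi)+\tau P_2(\varphi)^{m/2}\ \text{ for all profiles }\varphi\big\},$$
$$I_m(\tau)=\inf\big\{\tfrac12\|b\|^2:b\in\mathcal F(\tau)\big\}.$$

Let $\bar b\in\mathbb R^\Pi$ be the indicator vector of the finest and the coarsest partition, and put $\Lambda=\langle\bar b,v\rangle=P_1^m+P_m$. Hölder's inequality gives $P_j^{1/j}\le\max\{P_1,P_m^{1/m}\}$ for $1\le j\le m$. Hence
$$v_\pi\le\Lambda,\qquad P_2^{m/2}\le\Lambda .\tag{3}$$

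**Lemma 3.**

*(i) Every profile satisfies $M\le\sqrt m\,P_1P_2^{(m-1)/2}\le\sqrt m\,\Lambda$.*

*(ii) The set $\mathcal F(\tau)$ has a unique point $b(\tau)$ of least norm. Moreover, $b(\tau)\ge0$ and $0<I_m(\tau)<\infty$.*

*(iii) All coordinates of $b(0)$ are positive.*

*Proof.* (i) We have $\Delta_l\le mP_2^{m-1}\alpha_l\varphi_l^2$. If $z$ is feasible in (2), the Cauchy–Schwarz inequality gives $\sum_{j\le l}|z_j|\sqrt{\alpha_j}\le u_l$ for each $l$. Since the $\varphi_l$ decrease, summation by parts gives $\sum_l|z_l|\sqrt{\alpha_l}\,\varphi_l\le P_1$. This proves the first inequality. The second follows as in (3).

(ii) The set $\mathcal F(\tau)$ is closed and convex, and it contains $(\sqrt m+|\tau|)\bar b$. Since $v\ge0$, it is stable under taking positive parts, so $b(\tau)\ge0$. For the indicator function of $(0,\alpha]$, the right side of the constraint is $\alpha^{m/2}(\sqrt\alpha+\tau)$. This is positive for large $\alpha$, so $0\notin\mathcal F(\tau)$.

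(iii) Fix $\pi$ and $\varepsilon>0$. Scale the values of a profile so that $\max\{P_1,P_m^{1/m}\}=1$. If $M>\varepsilon\Lambda$, then (i) bounds $P_1$ and $P_2$ below in terms of $\varepsilon$. Hölder's inequality gives $P_j\ge P_2^{j-1}/P_1^{j-2}$ for $j\ge2$, so $v_\pi$ is also bounded below.

By homogeneity, $M\le\varepsilon\Lambda+C_\varepsilon v_\pi$ for all profiles. That is, $\varepsilon\bar b+C_\varepsilon e_\pi\in\mathcal F(0)$, where $e_\pi$ is a coordinate vector. Minimality of $b(0)$ now gives
$$\|b(0)\|^2\le\varepsilon\langle b(0),\bar b\rangle+C_\varepsilon b_\pi(0).$$
For small $\varepsilon$ this forces $b_\pi(0)>0$. □

The next lemma shows that each point of $\mathcal F(\tau)$ controls the Gaussian form on the whole orthant.

**Lemma 4.** *Let $0\le b\in\mathcal F(\tau)$ and $\varepsilon>0$. With probability tending to one, every nonzero $x\ge0$ satisfies*
$$\mathcal Gx^m+\rho\langle b+\varepsilon\bar b,v(x)\rangle>\tau\rho P_2(x)^{m/2}.$$

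*Proof.* Let $\mathcal H$ be the tensor with independent entries whose symmetrization is $\mathcal G$. Fix a small $\delta>0$. Let $s=O(\log n)$ be the least integer with $(1+\delta)^{-s}\le n^{-m}$.

By homogeneity, assume $\max_ix_i=1$. For $1\le l\le s$, define
$$L_l=\{i:(1+\delta)^{-l}<x_i\le(1+\delta)^{1-l}\},\qquad S_l=L_1\cup\dots\cup L_l .$$
Let $x'$ equal $(1+\delta)^{-l}$ on $L_l$ and zero outside $S_s$. Then $x'\le x$, and $\|x'\|\ge(1-2\delta)\|x\|$ for large $n$. Empty levels are omitted from the sums below.

With probability tending to one, $\|\mathcal H\|\le2n^{m/2}$. On this event, deleting the coordinates of $x$ outside $S_s$ changes $\mathcal Hx^m$ by at most
$$m\|\mathcal H\|\|x\|^{m-1}n^{1/2-m}\le2m\|x\|^m=o(\rho)\Lambda(x).$$
A multilinear function on a product of boxes attains its maximum at a vertex. Therefore
$$-\mathcal Gx^m\le-\langle\mathcal H,y^1\otimes\dots\otimes y^m\rangle+o(\rho)\Lambda(x)\tag{4}$$
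for some vectors $y^j$ supported on $S_s$, with $y^j_i\in\{(1+\delta)^{-l},(1+\delta)^{1-l}\}$ for $i\in L_l$.

Let $\mathcal Y_l$ be the restriction of $y^1\otimes\dots\otimes y^m$ to $S_l^m\setminus S_{l-1}^m$, and put $g_l=-\langle\mathcal H,\mathcal Y_l\rangle/\|\mathcal Y_l\|$. With $\Delta_l$ taken from the profile of $x'$, we have
$$\|\mathcal Y_l\|\le(1+\delta)^mk^{m/2}\sqrt{\Delta_l}.\tag{5}$$

For each fixed choice of $(\mathcal Y_1,\dots,\mathcal Y_l)$, the $g_j$ are independent standard normal variables. Their Euclidean norm thus exceeds $\sqrt s+u$ with probability at most $e^{-u^2/2}$. The number of such choices with $|S_l|=\nu$ is at most
$$\binom n\nu(2^ms)^\nu\le e^kk^\nu(2^ms)^\nu .$$
Take $u^2=\nu\log n+2k+2\nu\log(2^ms)+4\log n$ and apply a union bound over all choices and all $\nu\le n$. For large $n$, with probability at least $1-1/n$, we obtain
$$g_1^2+\dots+g_l^2\le(1+\delta)^2\big(|S_l|\log n+3k\big)$$
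simultaneously for all choices and all $l$.

Put $z_l=|g_l|/((1+\delta)\sqrt{k\log n})$. This vector violates the constraints in (2) for $x'$ by at most $3/\log n$. Remove the first $3/\log n$ of its squared mass, or all of it if there is less. This gives $z_l^2=z_l'^2+z_l''^2$, where $z',z''\ge0$, the vector $z'$ is feasible, and $\|z''\|^2\le3/\log n$. Hence
$$\sum_lz_l\sqrt{\Delta_l}\le M(x')+\sqrt{3/\log n}\,P_2(x')^{m/2}.$$
Together with (4) and (5), this gives
$$-\mathcal Gx^m\le(1+\delta)^{m+1}\rho M(x')+o(\rho)\Lambda(x)$$
uniformly in $x$.

Finally, $M(x')\le\sqrt m\,\Lambda(x)$. Since $0\le b\in\mathcal F(\tau)$ and $x'\le x$, we also have
$$M(x')\le\langle b,v(x)\rangle-\tau P_2(x)^{m/2}+C\delta\Lambda(x),$$
with $C$ independent of $\delta$. The lemma follows on taking $\delta$ small enough. □

For the converse, we need many vectors on which $\mathcal Gx^m$ is close to $-\rho M(\varphi)$. They must be spread so evenly that only the permutation-invariant part of a perturbation can raise all these values at once.

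**Lemma 5.** *Fix a profile $\varphi$ and $\varepsilon\in(0,1)$. Let $O$ be the set of vectors with $\lfloor\alpha_lk\rfloor$ coordinates equal to $\varphi_l$ for each $l$, and all other coordinates zero. There are weights $\omega_x=\omega_x(\mathcal G)\ge0$ such that, uniformly in $x\in O$,*
$$\mathbb E\,\omega_x=1-o(1),\qquad \mathbb E[\omega_x\mathcal Gx^m]=-(1-\varepsilon+o(1))\rho M(\varphi).\tag{6}$$
*Moreover, the tensor $\mathcal X=|O|^{-1}\sum_{x\in O}\omega_xx^{\otimes m}$ satisfies*
$$\mathbb E\Big\|\mathcal X-\sum_{\pi}v_\pi(\varphi)\mathcal E_\pi\Big\|^2\to0.\tag{7}$$

*Proof.* *Step 1: a shift for each $x$.* Let $z\ge0$ attain (2), and put $c_l=z_l/\sqrt{\Delta_l}$. If constraint $l<s$ is slack, small rotations of $(z_l,z_{l+1})$ preserve feasibility. Optimality then gives $c_l=c_{l+1}$.

Cut the sequence of levels after each tight constraint. On each resulting group $l_0<l\le l_1$, the numbers $c_l$ have a common value $c_*$, and
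$$c_*^2\big(q(u)^m-q(u_{l_0})^m\big)\le u-u_{l_0}\qquad(u_{l_0}\le u\le u_{l_1}).\tag{8}$$
Indeed, (8) holds at the points $u_l$ by feasibility, and $q^m$ is convex between consecutive such points.

For $x\in O$, define a symmetric tensor $\mathcal B_x$ supported on $(\operatorname{supp}x)^m$ by
$$(\mathcal B_x)_{i_1\cdots i_m}=-(1-\varepsilon)k^{(1-m)/2}\sqrt{\log n}\ c_l\,x_{i_1}\cdots x_{i_m},$$
where $l$ is the largest level number among $i_1,\dots,i_m$. Then
$$\mathcal B_xx^m=-(1-\varepsilon+o(1))\rho M(\varphi).\tag{9}$$

For $J\subseteq\operatorname{supp}x$, let $\mathcal B_{x,J}$ be the restriction of $\mathcal B_x$ to $J^m$. We claim that
$$\|\mathcal B_{x,J}\|^2\le(1-\varepsilon)|J|\log n.\tag{10}$$
Represent the coordinates of level $l$ by disjoint intervals of length $1/k$ in $(u_{l-1},u_l]$. Then $J$ becomes a set $\tilde J$ of measure $|J|/k$.

For a given group, let $Q'$ and $Q''$ be the integrals of $\varphi^2$ over $\tilde J\cap(0,u_{l_0}]$ and $\tilde J\cap(u_{l_0},u_{l_1}]$. Let $h$ be the measure of the second set. The group contributes
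$$(1-\varepsilon)^2k\log n\cdot c_*^2\big((Q'+Q'')^m-Q'^m\big)$$
to $\|\mathcal B_{x,J}\|^2$. We have $Q'\le q(u_{l_0})$, and $Q''\le q(u_{l_0}+h)-q(u_{l_0})$ because $\varphi$ is nonincreasing. By (8), the contribution is at most $(1-\varepsilon)^2kh\log n$. Summing over the groups proves (10).

*Step 2: the weights.* Let $\Omega_x$ be the event that
$$\langle\mathcal B_{x,J},\mathcal G\rangle\le\|\mathcal B_{x,J}\|^2+\tfrac\varepsilon4|J|\log n$$
for all $J\subseteq\operatorname{supp}x$ with $|J|\ge k/\log n$. Put
$$\operatorname{lr}(\mathcal B)=\exp\big(\langle\mathcal B,\mathcal G\rangle-\tfrac12\|\mathcal B\|^2\big),\qquad \omega_x=\operatorname{lr}(\mathcal B_x)\mathbf 1_{\Omega_x}.$$
Under the probability measure with density $\operatorname{lr}(\mathcal B_x)$, the tensor $\mathcal G-\mathcal B_x$ is standard Gaussian. By (10) and a union bound, $\Omega_x$ fails under this measure with probability at most
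$$\sum_{j\ge k/\log n}(eu_s\log n)^j\,n^{-\varepsilon^2j/32}=o(1).$$
This gives the first part of (6). The second follows from (9), since $(\mathcal G-\mathcal B_x)x^m$ has standard deviation $\|x\|^m=o(\rho)$ under the same measure.

*Step 3: the second moment.* Let $x,y$ be independent and uniform in $O$. Put $J=\operatorname{supp}x\cap\operatorname{supp}y$ and $j=|J|$. Each value of $j$ has probability at most $u_s^{2j}/j!$, and $\langle x,y\rangle^m\le Cj^m$. We distinguish two cases.

*Case I: $j<k/\log n$.* Here
$$\mathbb E[\omega_x\omega_y]\le e^{\langle\mathcal B_x,\mathcal B_y\rangle}\le\exp(Cj^mk^{1-m}\log n).$$
The right side is at most $e^{Cj}$, and it tends to $1$ for each fixed $j$.

*Case II: $j\ge k/\log n$.* Factor $\operatorname{lr}(\mathcal B_x)=\operatorname{lr}(\mathcal B_{x,J})\operatorname{lr}(\mathcal B_x-\mathcal B_{x,J})$. On $\Omega_x$, the first factor is at most $k^{(1-\varepsilon/2)j}$, by (10). The tensors $\mathcal B_x-\mathcal B_{x,J}$ and $\mathcal B_y$ have disjoint supports, so $\mathbb E[\omega_x\omega_y]\le k^{(1-\varepsilon/2)j}$. These pairs therefore contribute at most
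$$\sum_{j\ge k/\log n}Cj^m\big(Ck^{-\varepsilon/2}\log n\big)^j=o(1)$$
to $\mathbb E\|\mathcal X\|^2=\mathbb E[\langle x,y\rangle^m\omega_x\omega_y]$.

Let $\bar{\mathcal X}=|O|^{-1}\sum_xx^{\otimes m}$. Its entries of pattern $\pi$ equal $(1+o(1))k^{-|\pi|}v_\pi(\varphi)$. Hence
$$\Big\|\bar{\mathcal X}-\sum_\pi v_\pi(\varphi)\mathcal E_\pi\Big\|\to0 .$$
Dominated convergence in Case I, together with Case II, gives $\mathbb E\|\mathcal X\|^2\le\|\bar{\mathcal X}\|^2+o(1)$. By symmetry $\mathbb E\,\omega_x$ does not depend on $x$, so $\mathbb E\mathcal X=(1-o(1))\bar{\mathcal X}$. Thus $\mathbb E\|\mathcal X-\bar{\mathcal X}\|^2\to0$, which proves (7). □

We can now prove the main result.

**Theorem 1.** *Fix $m\ge2$ and $\tau\in\mathbb R$, and let*
$$K_n=\big\{\mathcal A\in\mathbb S^{[m,n]}:\ \sigma(\mathcal A)\subseteq(\tau n^{1/4}\sqrt{\log n},\,\infty)\big\}.$$
*Then*
$$\mathbb P(\mathcal G\in K_n)=\exp\big(-(I_m(\tau)+o(1))\,n^{(m+1)/2}\log n\big).\tag{11}$$
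*Moreover, $\mathcal G$ can be coupled with a tensor $\mathcal A$, distributed as $\mathcal G$ conditioned on $K_n$, so that*
$$\mathbb E\Big\|\mathcal A-\mathcal G-\rho\sum_\pi b_\pi(\tau)\mathcal E_\pi\Big\|^2=o(\rho^2).\tag{12}$$

*Proof.* Write $\gamma_n=\mathbb P(\mathcal G\in K_n)$. By Lemma 1, a symmetric tensor $\mathcal A$ belongs to $K_n$ exactly when
$$\mathcal Ax^m>\tau\rho P_2(x)^{m/2}\qquad\text{for all nonzero }x\ge0.\tag{13}$$

Fix $\varepsilon>0$, and let $\mathcal B$ be the symmetrization of $\rho\sum_\pi(b(\tau)+\varepsilon\bar b)_\pi\mathcal E_\pi$. By Lemma 4, $\mathbb P(\mathcal G+\mathcal B\in K_n)\ge\frac12$ for large $n$. Also $\mathbb P(\langle\mathcal G,\mathcal B\rangle\le\|\mathcal B\|)\ge\frac34$. A translation of the Gaussian density gives
$$\gamma_n=\mathbb E\Big[\mathbf 1_{\{\mathcal G+\mathcal B\in K_n\}}e^{-\langle\mathcal G,\mathcal B\rangle-\|\mathcal B\|^2/2}\Big]\ge\tfrac14e^{-\|\mathcal B\|-\|\mathcal B\|^2/2}.$$
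By (1), $\|\mathcal B\|\le(1+o(1))\rho\|b(\tau)+\varepsilon\bar b\|$.

Take the coupling of Lemma 2 and put $\mathcal V=(\mathcal A-\mathcal G)/\rho$. Since $\varepsilon$ was arbitrary,
$$\mathbb E\|\mathcal V\|^2\le-2\rho^{-2}\log\gamma_n\le\|b(\tau)\|^2+o(1).\tag{14}$$
Define $b^{(n)}_\pi=\mathbb E\langle\mathcal V,\mathcal E_\pi\rangle$. By (1),
$$\|b^{(n)}\|^2\le(1+o(1))\,\mathbb E\|\mathcal V\|^2.\tag{15}$$

Now fix a profile $\varphi$ and $\varepsilon\in(0,1)$, and take $\mathcal X$ from Lemma 5. Since $\mathcal A$ satisfies (13),
$$\langle\mathcal V,\mathcal X\rangle\ge\frac1{|O|}\sum_{x\in O}\omega_x\big(\tau P_2(x)^{m/2}-\rho^{-1}\mathcal Gx^m\big).$$
Take expectations. On the left use (7), (14) and the Cauchy–Schwarz inequality, and on the right use (6). This yields
$$\langle b^{(n)},v(\varphi)\rangle\ge\tau P_2(\varphi)^{m/2}+(1-\varepsilon)M(\varphi)-o(1).$$

Thus every limit point of the bounded sequence $b^{(n)}$ lies in $\mathcal F(\tau)$. By (14) and (15), its norm is at most $\|b(\tau)\|$. Hence $b^{(n)}\to b(\tau)$, and all terms in (14) and (15) tend to $\|b(\tau)\|^2$. This proves (11). Finally,
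$$\mathbb E\Big\|\mathcal V-\sum_\pi b_\pi(\tau)\mathcal E_\pi\Big\|^2=\mathbb E\|\mathcal V\|^2-2\langle b^{(n)},b(\tau)\rangle+\|b(\tau)\|^2+o(1)\to0,$$
which is (12). □

**Example 1.** For $m=2$, the constraint in Definition 3 reads $b_1P_1^2+(b_2-\tau)P_2\ge M$. By Lemma 3(i), it holds whenever $b_1>0$ and $b_1(b_2-\tau)\ge\frac12$.

Conversely, fix $t>0$ and take the profile with values $1/\delta,\delta$ and lengths $\delta^2,t/\delta$. Then $M\ge\sqrt{\alpha_2\Delta_2}\ge\sqrt2\,t$, while $P_1\to t$ and $P_2\to1$ as $\delta\to0$. So $b_1t^2+b_2-\tau\ge\sqrt2\,t$ for all $t>0$, and the condition is also necessary. Therefore
$$I_2(\tau)=\frac12\min_{a>0}\Big(a^2+\max\Big\{0,\ \tau+\frac1{2a}\Big\}^2\Big),\qquad I_2(0)=\frac12 .$$

**Example 2.** For every $m$, the indicator function of $(0,1]$ gives $I_m(0)\ge1/(2|\Pi|)$. For $m=3$, put $b_\pi=1/\sqrt3$ on the three partitions with two blocks, and zero elsewhere. This vector lies in $\mathcal F(0)$ by Lemma 3(i). Hence $\frac1{10}\le I_3(0)\le\frac12$.

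## 3 Certifying strict copositivity of tensors

The case $\tau=0$ of Theorem 1 gives the proportion of strictly copositive tensors and describes their entries.

**Corollary 1.** *Fix $m\ge2$. The tensor $\mathcal G$ is strictly copositive with probability*
$$\exp\big(-(I_m(0)+o(1))\,n^{(m+1)/2}\log n\big).$$
*Condition on this event, and consider an entry whose index has a fixed pattern $\pi$ with $j$ blocks.*

*(i) If $j\le(m+1)/2$, the entry divided by $n^{(m+1-2j)/4}\sqrt{\log n}$ converges in $L^2$ to $b_\pi(0)>0$.*

*(ii) If $j>(m+1)/2$, the entry converges in distribution to its unconditioned centered normal law.*

*Proof.* The first assertion is (11). There are $(1+o(1))n^j$ tuples of pattern $\pi$. By (12), for at least one of them the entries $a$ of $\mathcal A$ and $g$ of $\mathcal G$ satisfy
$$\mathbb E\big|a-g-\rho k^{-j}b_\pi(0)\big|^2=o(\rho^2k^{-2j}).$$
The scale $\rho k^{-j}=n^{(m+1-2j)/4}\sqrt{\log n}$ tends to infinity in case (i) and to zero in case (ii). By permutation invariance, all entries of pattern $\pi$ have the same law. Positivity of $b_\pi(0)$ is Lemma 3(iii). □

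We next turn to sufficient conditions. Write $y\circ y=(y_1^2,\dots,y_n^2)$. The cones of Parrilo's hierarchy [10], in their tensor form, are
$$\mathcal K^{(r)}=\Big\{\mathcal A\in\mathbb S^{[m,n]}:\ \Big(\sum_iy_i^2\Big)^r\mathcal A(y\circ y)^m\text{ is a sum of squares}\Big\},\qquad r=0,1,\dots$$
Their members are copositive. By Pólya's theorem, every strictly copositive symmetric tensor belongs to one of them.

Already $\mathcal K^{(0)}$ contains every symmetric tensor with
$$a_{i\cdots i}\ge\sum_{i_2,\dots,i_m}\max\{0,-a_{ii_2\cdots i_m}\}\qquad(i\in N).$$
To see this, apply to each negative entry the fact that $y_1^{2m}+\dots+y_m^{2m}-my_1^2\cdots y_m^2$ is a sum of squares [17]. In particular, $\mathcal K^{(0)}$ contains all tensors accepted by [2, Theorem 5].

We will use the following inequality.

**Lemma 6** (Tropp [18]). *Let $Z_f$ be finitely many fixed $d_1\times d_2$ matrices, and let $\xi_f$ be independent uniform signs. Suppose that $\sum_fZ_fZ_f^\top$ and $\sum_fZ_f^\top Z_f$ have operator norm at most $\varsigma^2$. Then, for $u\ge0$,*
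$$\mathbb P\Big(\Big\|\sum_f\xi_fZ_f\Big\|_{\rm op}\ge u\varsigma\Big)\le(d_1+d_2)e^{-u^2/2}.$$

Fix $r$ and put
$$D=m+r,\qquad p=1/k,\qquad\theta=n^{1/(5D)},\qquad a=(\theta/\sqrt k)^{m-1}=o(1).$$
Call an $m$-element subset $e\subseteq N$ an *edge*. Let $g_e$ be the common value of the entries of $\mathcal G$ indexed by the orderings of $e$. The variables $\xi_e=-\operatorname{sign}g_e$ are independent uniform signs. Set
$$w(S)=\prod_{\text{edges }e\subseteq S}(1+a\xi_e).$$
Then $w(S)=1+O(a)$ uniformly for $|S|\le D$.

Define a linear functional $\mathcal L$ on polynomials by assigning the value $p^{|S|}w(S)$ to every monomial whose set of variables is $S$. Write $x^S=\prod_{i\in S}x_i$.

**Lemma 7.** *For large $n$, with probability at least $1-n^{-2m}$, we have $\mathcal L(x^\beta f^2)\ge0$ for all $\beta\subseteq N$ and all polynomials $f$ with $|\beta|+2\deg f\le D$.*

*Proof.* *Step 1: a change of basis.* Fix $\beta$ and put $d=\lfloor(D-|\beta|)/2\rfloor$. The functional $\mathcal L$ respects the relations $x_i^2=x_i$. We may therefore take $f=\sum_If_Ix^I$, where $I\subseteq N\setminus\beta$ and $|I|\le d$.

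Let $\mathcal C(I,J)$ be the set of edges in $\beta\cup I\cup J$ that meet both $I\setminus J$ and $J\setminus I$. With $f'_I=p^{|I|}w(\beta\cup I)f_I$, we have
$$\mathcal L(x^\beta f^2)=p^{|\beta|}\sum_{I,J}f'_If'_JF(I,J),\qquad F(I,J)=\frac{\prod_{e\in\mathcal C(I,J)}(1+a\xi_e)}{p^{|I\cap J|}\,w(\beta\cup(I\cap J))}.$$
By Möbius inversion, $F$ is congruent to the matrix
$$Q(T,T')=p^{(|T|+|T'|)/2}\sum_{I\subseteq T,\ J\subseteq T'}(-1)^{|T\setminus I|+|T'\setminus J|}F(I,J).$$
It suffices to show that $Q$ differs from the identity by $o(1)$ in operator norm.

Write $W=T\cap T'$, $U=T\setminus W$, $U'=T'\setminus W$ and $\nu=|U|+|U'|$. Expand the product in $F$, and perform the alternating sums over $I\cap U$ and $J\cap U'$. Only families of edges covering $U\cup U'$ survive, so
$$Q(T,T')=\sum_{I_0,J_0\subseteq W}\frac{(-1)^{|I_0|+|J_0|}\,p^{|W|-|I_0\cap J_0|}}{w(\beta\cup(I_0\cap J_0))}\ \sum_Hp^{\nu/2}a^{|H|}\prod_{e\in H}\xi_e .\tag{16}$$
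Here $H$ ranges over the subsets of $\mathcal C(I_0\cup U,J_0\cup U')$ that cover $U\cup U'$.

The terms with $\nu=0$ and $I_0=J_0=W$ form a diagonal matrix with entries $1+O(a)$. Let $R_W$ collect the remaining terms with $T\cap T'=W$. Each row or column occurs in at most $2^d$ of the matrices $R_W$. Hence
$$\Big\|\sum_WR_W\Big\|_{\rm op}\le2^d\max_W\|R_W\|_{\rm op}.\tag{17}$$

*Step 2: splitting into shapes.* Fix $W$, $I_0$, $J_0$, $|U|$ and $|U'|$. Regard the elements of $U$, in increasing order, as filling *row slots*, and those of $U'$ as filling *column slots*. Then $H$ has a *shape*, which is a family of $m$-sets made of slots and elements of $\beta\cup W$. The number of shapes is bounded in terms of $D$.

For a fixed shape, let $Z$ be the matrix indexed by all fillings of the row slots and of the column slots from $N\setminus(\beta\cup W)$. Its entry is $\prod_{e\in H}\xi_e$ if the $\nu$ indices are distinct, and zero otherwise. By (16), $R_W$ is a sum of a bounded number of submatrices of matrices of the form
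$$O(1)\,p^{|W|-|I_0\cap J_0|}\,p^{\nu/2}a^{|H|}Z.\tag{18}$$
If $\nu=0$, then $(I_0,J_0)\ne(W,W)$, and this term is $O(p)$. Assume from now on that $\nu>0$.

Color the elements of $N\setminus(\beta\cup W)$ independently and uniformly with the $\nu$ slots. For a coloring $\chi$, let $Z^\chi$ retain the entries in which each slot is filled by an index of its own color. Then $Z=\nu^\nu\mathbb E_\chi Z^\chi$.

Join two slots if they lie in a common edge of the shape. Up to a sign and zero rows and columns, $Z^\chi$ is the Kronecker product of matrices $Z_\Gamma$, one for each connected component $\Gamma$. Edges without slots contribute only a factor of modulus at most one to (18).

*Step 3: estimating a component.* Suppose that $\Gamma$ has $\nu_\Gamma$ slots and $h_\Gamma$ edges.

*Case I: some edge $e$ of $\Gamma$ contains both a row slot and a column slot.* Because of the coloring, the signs attached to the fillings of $e$ are independent of each other and of all other signs in $Z_\Gamma$. Condition on the other signs, and write $Z_\Gamma=\sum_{e'}\xi_{e'}Z_{e'}$, where $e'$ runs over the fillings of $e$.

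The matrix $\sum Z_{e'}Z_{e'}^\top$ is block diagonal according to the index in one row slot of $e$. Each block is positive semidefinite and has trace at most $n^{\nu_\Gamma-1}$. The same holds for $\sum Z_{e'}^\top Z_{e'}$, using a column slot. By Lemma 6,
$$\|Z_\Gamma\|_{\rm op}\le n^{(\nu_\Gamma-1)/2}\log n\tag{19}$$
except with probability at most $2n^De^{-(\log n)^2/2}$.

Connectedness gives $(m-1)h_\Gamma\ge\nu_\Gamma-1$. Since $np=k$, (19) implies
$$p^{\nu_\Gamma/2}a^{h_\Gamma}\|Z_\Gamma\|_{\rm op}\le p^{1/2}\theta^{\nu_\Gamma}\log n .$$

*Case II: there is no such edge.* By the definition of $\mathcal C$, every edge of $\Gamma$ then contains an element of the symmetric difference of $I_0$ and $J_0$. Hence $(m-1)h_\Gamma\ge\nu_\Gamma$. The Frobenius bound $\|Z_\Gamma\|_{\rm op}\le n^{\nu_\Gamma/2}$ gives
$$p^{\nu_\Gamma/2}a^{h_\Gamma}\|Z_\Gamma\|_{\rm op}\le\theta^{\nu_\Gamma}.$$

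*Step 4: conclusion.* If $I_0=J_0=W$, then all components fall under Case I, and there is at least one. Otherwise (18) contains an additional factor $p$. In both situations, the colorings for which all bounds (19) hold contribute at most
$$Cp^{1/2}\theta^D(\log n)^D=Cn^{-1/20}(\log n)^D$$
to the norm of (18).

We always have $\|Z^\chi\|_{\rm op}\le n^{D/2}$. By Markov's inequality, the other colorings contribute at most $1/n$, except with probability smaller than every fixed power of $1/n$. There are only polynomially many choices of $\beta$, $W$ and the shape. A union bound and (17) complete the proof. □

**Theorem 2.** *Fix $m\ge2$ and $r\ge0$, and put $\eta=\frac{2(m-1)}{5(m+r)}$. There is $c>0$ such that, for all large $n$,*
$$\mathbb P\big(\mathcal G\in\mathcal K^{(r)}\ \big|\ \mathcal G\text{ is strictly copositive}\big)\le\exp\big(-c\,n^{(m+1)/2+\eta}\big).$$

*Proof.* Define a symmetric tensor $\mathcal X$ by
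$$\mathcal X_{i_1\cdots i_m}=k^{-r}\,\mathcal L\Big(\Big(\sum_jx_j\Big)^rx_{i_1}\cdots x_{i_m}\Big).$$
Let $\mathcal A\in\mathcal K^{(r)}$, and average its sum-of-squares representation over all sign changes of $y$. This writes $(\sum_jx_j)^r\mathcal Ax^m$ as a sum of terms $x^\beta f^2$ with $|\beta|+2\deg f=D$. Consequently, on the event $\Omega$ of Lemma 7,
$$\langle\mathcal A,\mathcal X\rangle\ge0\qquad\text{for all }\mathcal A\in\mathcal K^{(r)}.\tag{20}$$

For large $n$, an entry of $\mathcal X$ with $j$ distinct indices lies between $0$ and $2k^{-r}(k+D)^rp^j$. There are $O(n^j)$ such entries, and $np^2=1$. Hence $\|\mathcal X\|\le C$ for every value of $\mathcal G$.

The entries of $\mathcal G$ with repeated indices are centered and independent of $\mathcal X$. For an edge $e\subseteq S$, we have $\mathbb E[-g_ew(S)]=a\,\mathbb E|g_e|$, and $\mathbb E|g_e|$ is a positive constant depending only on $m$. Therefore
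$$\mathbb E[-\langle\mathcal G,\mathcal X\rangle]\ge ca\,k^{-r}n^{m+r}p^{m+r}=cak^m .$$
The part of this expectation outside $\Omega$ has modulus at most $Cn^{m/2}\,\mathbb P(\Omega^c)^{1/2}=o(1)$.

The cone $\mathcal K^{(r)}$ contains all nonnegative symmetric tensors, so it has positive probability. Take the coupling of Lemma 2 with $K=\mathcal K^{(r)}$. By (20),
$$C\,\mathbb E\|\mathcal A-\mathcal G\|\ge\mathbb E\big[\mathbf 1_\Omega\langle\mathcal A-\mathcal G,\mathcal X\rangle\big]\ge cak^m-o(1).$$
Since $(ak^m)^2=n^{(m+1)/2+\eta}$, Lemma 2 gives
$$\mathbb P(\mathcal G\in\mathcal K^{(r)})\le\exp\big(-cn^{(m+1)/2+\eta}\big).$$
Dividing by the probability in Corollary 1 and decreasing $c$ proves the theorem. □

**Example 3.** A Gaussian tensor of order three is strictly copositive with probability $\exp(-(I_3(0)+o(1))n^2\log n)$. Condition its symmetrization on this event, and let $i,j,l$ be distinct.

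- The entry $a_{iii}$ is of order $\sqrt{n\log n}$.
- The entry $a_{iij}$ is of order $\sqrt{\log n}$.
- The entry $a_{ijl}$ is negative with probability tending to $\frac12$.

The negative entries of a row thus have expected total modulus of order $n^2$, far above the diagonal entry. By Theorem 2, the conditional probability that level $r$ certifies the tensor is at most $\exp(-cn^{2+4/(5r+15)})$ for fixed $r$ and large $n$.

## 4 Conclusion

For Gaussian symmetric tensors of each fixed order $m\ge2$, we determined the sharp logarithmic asymptotics of the probability that the Pareto Z-spectrum lies above $\tau n^{1/4}\sqrt{\log n}$. To leading order, the conditioned tensor is an unconditioned one plus a deterministic shift that is invariant under permutations of the coordinates. The shift is determined by nonnegative vectors with about $\sqrt n$ nonzero coordinates. Each fixed level of Parrilo's hierarchy certifies a vanishing proportion of the strictly copositive tensors.

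We have not found a closed form for $I_m(\tau)$ when $m\ge3$. It also remains open how fast the level $r$ must grow with $n$ to certify most strictly copositive tensors.

## References

1. Song, Y., Qi, L.: Eigenvalue analysis of constrained minimization problem for homogeneous polynomial. J. Glob. Optim. **64**, 563–575 (2016)
2. Yang, P., Wang, Y., Wang, G., Hou, Q.: Pareto Z-eigenvalue inclusion theorems for tensor eigenvalue complementarity problems. J. Inequal. Appl. **2022**, 77 (2022)
3. Shao, L., Zhang, X., Song, Y.: New Pareto Z-eigenvalue localization theorems for tensors with applications. arXiv:2610.00113
4. Ben Arous, G., Guionnet, A.: Large deviations for Wigner's law and Voiculescu's non-commutative entropy. Probab. Theory Relat. Fields **108**, 517–542 (1997)
5. Dean, D.S., Majumdar, S.N.: Large deviations of extreme eigenvalues of random matrices. Phys. Rev. Lett. **97**, 160201 (2006)
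6. Montanari, A., Richard, E.: Non-negative principal component analysis: message passing algorithms and sharp asymptotics. IEEE Trans. Inf. Theory **62**, 1458–1484 (2016)
7. Breiding, P.: The expected number of eigenvalues of a real Gaussian tensor. SIAM J. Appl. Algebra Geom. **1**, 254–271 (2017)
8. Blekherman, G.: There are significantly more nonnegative polynomials than sums of squares. Isr. J. Math. **153**, 355–380 (2006)
9. Klep, I., Štrekelj, T., Zalar, A.: A random copositive matrix is completely positive with positive probability. arXiv:2305.16224
10. Parrilo, P.A.: Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization. PhD thesis, California Institute of Technology (2000)
11. Bolthausen, E., Deuschel, J.-D., Zeitouni, O.: Entropic repulsion of the lattice free field. Commun. Math. Phys. **170**, 417–443 (1995)
12. Derrida, B., Gardner, E.: Solution of the generalised random energy model. J. Phys. C **19**, 2253–2274 (1986)
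13. Feige, U., Krauthgamer, R.: The probable value of the Lovász–Schrijver relaxations for maximum independent set. SIAM J. Comput. **32**, 345–370 (2003)
14. Meka, R., Potechin, A., Wigderson, A.: Sum-of-squares lower bounds for planted clique. In: Proc. 47th ACM Symposium on Theory of Computing, pp. 87–96 (2015)
15. Ahn, K., Medarametla, D., Potechin, A.: Graph matrices: norm bounds and applications. arXiv:1604.03423
16. Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. **6**, 587–600 (1996)
17. Hurwitz, A.: Über den Vergleich des arithmetischen und des geometrischen Mittels. J. Reine Angew. Math. **108**, 266–268 (1891)
18. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
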